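# Exact inference with bounded log-likelihoods yields deep equilibrium kernels, up to a nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium kernel (DEK) is a fixed point of a neural network kernel update. DEKs were proposed as kernels of implicitly defined features, but were derived for stochastic gradient iterates whose basis is redrawn at every step. We study features that solve an inference problem exactly: global MAP estimates and posterior means in a latent variable model with one fixed Gaussian basis, in proportionally growing dimensions. We assume a Gaussian prior, finite-valued data independent of the basis, a Gaussian injection of the input, and a smooth bounded log-likelihood with a limit at $+\infty$. We assume neither convexity nor replica symmetry. We prove that, for non-collinear inputs, every limit in law of the Gram matrix is a DEK plus a nonnegative diagonal term, the nugget. The activation function of this DEK is an explicit, possibly random, statistic of each input's own fit. Hence the inner product of two features can be predicted without comparing them. We also give a model with a positive nugget, in which arbitrarily close inputs have MAP features at distance of order one.

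## 1 Implicit features, kernels and non-convex inference

An implicit layer outputs the solution of a problem, such as a fixed point equation (Bai et al., 2019) or an optimisation problem (Gould et al., 2021). When the problem is estimation in a latent variable model, the layer has a statistical meaning (Tsuchida & Ong, 2022).

The work that introduced DEKs (Anonymous; hereafter "the DEK paper") carries this idea to the kernel regime, with the aim of explaining deep architectures by statistical models. It applies stochastic gradient descent (SGD) to the latent vector of exponential family PCA. In high dimensions, inner products of the iterates follow a recursion like that of an infinitely wide deep network.

This leaves open whether the deep structure belongs to the model or to the algorithm. Each SGD step draws a new basis, which acts as a new random layer. The objective averaged over bases is rotation invariant, so its minimisers determine no angle between two features. The model itself has a single basis, and its implicit features are the MAP estimates or posterior means for that basis.

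Inner products of such estimates are understood for convex problems. Bounded link functions, such as the error function link of the DEK paper, give non-convex problems, which may have many well separated near-optimal solutions. We show that the kernel still has deep equilibrium form.

### 1.1 Our contribution: a fixed point equation for exact features

**Exact features.** An input $X_j$ supplies data $y_j\in\mathbb Y^d$ and an offset $b_j\in\mathbb R^d$. The main example of an offset is the input injection $b_j=\mathsf WX_j$ with Gaussian $\mathsf W$. Given a basis $\mathsf V\in\mathbb R^{d\times m}$ with rows $V_i$ and a log-likelihood $u$, the log posterior is, up to a constant,

$$H_j(\phi)=\sum_{i=1}^d u\big(y_{ji},\,V_i\cdot\phi+b_{ji}\big)-\frac{\lambda m}{2}\|\phi\|^2. \tag{1}$$

The feature $\psi_j$ is the global maximiser of $H_j$, or the posterior mean.

**Updates in kernel space.** Let $\mathsf C$ be the $2\times2$ covariance of $(b_{1i},b_{2i})$, and let $(Y_1,Y_2)$ have the law of $(y_{1i},y_{2i})$. Given activations $f_1,f_2$, define

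$$\mathsf G(\Psi)_{jl}=\mathbb E\big[f_j(Y_j,\omega_j)f_l(Y_l,\omega_l)\big],\qquad (\omega_1,\omega_2)\sim\mathcal N(0,\mathsf C+\Psi), \tag{2}$$

with $\omega$ independent of $Y$. We call a fixed point of a rule of this form a DEK.

**Theorem 2 and Proposition 3 (informal).** *Let $d/m\to\delta\in(0,\infty)$. Suppose the data are finite-valued, the basis, data and offsets are independent, $\mathsf C$ is nonsingular, and $u$ is smooth and bounded with a limit at $+\infty$. Then every limit in law of the Gram matrix satisfies*

$$\big(\psi_j\cdot\psi_l\big)_{jl}=\Psi+\text{a nonnegative diagonal matrix},\qquad \Psi=\mathsf G(\Psi).$$

*The activation $f_j$ is given by a formula involving only the fit for input $j$. The diagonal term can be strictly positive.*

The theorem places no condition on $\lambda>0$, on $\delta$, or on the shape of the optimisation landscape.

## 2 Background

### 2.1 Kernels defined by fixed points

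The update rule in Theorem 4 of the DEK paper is (2) with $\mathsf C=0$ and $f_j=u'/\lambda$, where $u'$ is the derivative in the second argument. It is derived for $d/m\to0$, with a rescaled prior. Rules with $\mathsf C\ne0$ describe wide deep equilibrium models with input injection (Feng & Kolter, 2023; Gao et al., 2023). In all of these works the activation is chosen by the designer. In ours it is produced by the inference problem.

Hermite expansion turns (2) into a power series in the covariance (Daniely et al., 2016). The condition $\mathbb E f'^2\le1$ at a fixed point says that a network is in the ordered phase or at the edge of chaos (Poole et al., 2016).

### 2.2 Exponential families with bounded links

The DEK paper extends exponential family PCA (Collins et al., 2001) using a canonical nonlinearity $R$. With sufficient statistic $T$ and log partition function $A$, the log-likelihood is

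$$u(y,a)=T(y)R(a)-A(R(a)).$$

Suppose $R$ is monotone, has two bounded continuous derivatives, and takes values in a compact set of canonical parameters. Then $u$ satisfies our assumptions for any finite set of data values. An example is $R(a)=\operatorname{erf}(a/\sqrt2)$. A bounded, nonconstant $u(y,\cdot)$ is never concave.

### 2.3 High dimensional estimation and spin glasses

**Convex problems.** The inner product of two convex M-estimators fitted to related data solves a scalar fixed point equation built from proximal operators (Loureiro et al., 2022; Bellec & Koriyama, 2024). These results are the closest statistical precedents for ours.

**Non-convex problems.** Vilucchio et al. (2025) characterise the global optimum of a non-convex generalised linear model under weak convexity and a replicon condition. Montanari & Saeed (2026) characterise the local optima when $d/m$ is large. Both work in the replica symmetric regime. Outside that regime, Montanari & Zhou (2026) conjecture the optimal value and analyse algorithms. Variational formulas for the free energy have recently been obtained for non-convex spin glasses (Chen, Issa & Mourrat, 2026) and the spherical perceptron (OpenAI, 2026). Such formulas give the value of one problem, whereas a kernel compares the solutions of two. We do not use them.

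**Chaos.** For even $p$-spin models with correlated disorder, the overlap of two systems concentrates at the solution of a fixed point equation (Chen, 2013; Chen & Sen, 2017). Those proofs use the Parisi formula and an interpolation bound that needs a convex covariance. We know of no corresponding result for (1).

We borrow three ideas from this literature:

- integration by parts in the noise that two systems do not share, with which Chen & Panchenko (2013) prove a weak form of chaos;
- the monotonicity of overlap moments in the noise level (Chatterjee, 2009);
- the cavity method (Talagrand, 2011).

### 2.4 Notation

Write $\mathrm{He}_k(x;v)=v^{k/2}\mathrm{He}_k(x/\sqrt v)$ for the Hermite polynomials of variance $v$, and $h_k(x;v)=v^{-k}\mathrm{He}_k(x;v)$. If $x\sim\mathcal N(0,v)$, then $\mathbb E[h_k(x;v)F(x)]=\mathbb E F^{(k)}(x)$. The left side defines the right side when $F$ is not smooth. For centred jointly Gaussian $\omega_1,\omega_2$ with variances $v_1,v_2$, Mehler's formula states that

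$$\mathbb E\big[\mathrm{He}_k(\omega_1;v_1)\mathrm{He}_l(\omega_2;v_2)\big]=\mathbf 1\{k=l\}\,k!\operatorname{Cov}(\omega_1,\omega_2)^k. \tag{3}$$

The symbol $\mathbb E_Y$ averages over $(Y_1,Y_2)$ only. The letter $M$ denotes a constant that may change between lines. It never depends on $m$ or on the inverse temperature $\beta$ defined below.

## 3 Main results

We give the setup in § 3.1, a special case in § 3.2 and the general theorem in § 3.3. In § 3.4 we show that the nugget cannot be removed.

### 3.1 Setup

**Features.** For $\beta\in[1,\infty)$, let $\langle\cdot\rangle_j$ be the average under the density proportional to $e^{\beta H_j}$. For $\beta=\infty$, let it be evaluation at the maximiser of $H_j$, which is almost surely unique (Appendix B.3). Thus $\beta=1$ gives the posterior and $\beta=\infty$ gives the MAP estimate. Define

$$\psi_j=\langle\phi\rangle_j,\qquad s_{ji}=\big\langle u'(y_{ji},V_i\cdot\phi+b_{ji})\big\rangle_j,\qquad Q=\psi_1\cdot\psi_2,\qquad N_j=\|\psi_j\|^2.$$

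**Assumption 1.** *We have $m\to\infty$ and $d/m\to\delta\in(0,\infty)$. The entries of $\mathsf V$ are i.i.d. $\mathcal N(0,1)$. The parameter $\lambda>0$ is fixed, and $\beta\in[1,\infty]$ may depend on $m$.*

**Assumption 2.** *The set $\mathbb Y$ is finite. Each $u(y,\cdot)$ is $C^2$ with $|u|,|u'|,|u''|\le L$, and $u(y,a)$ has a limit as $a\to+\infty$.*

Subtracting a function of $y$, we take this limit to be zero.

**Assumption 3.** *The pairs $(y_{1i},y_{2i})$ are i.i.d. copies of $(Y_1,Y_2)$, which has any fixed law. The pairs $(b_{1i},b_{2i})$ are i.i.d. $\mathcal N(0,\mathsf C)$ for a fixed positive definite $\mathsf C$. The basis, the data and the offsets are independent.*

For input injection, $C_{jl}$ is proportional to $X_j\cdot X_l$. Assumption 3 then requires non-collinear inputs, and allows an arbitrarily small injection scale.

**Statistics of one fit.** Let $p_j$ be the law of $Y_j$. For $k\ge0$ and $p_j(y)>0$, regress the fitted scores on Hermite polynomials of the offsets:

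$$\alpha_{j,k}(y)=\frac1{d\,p_j(y)}\sum_{i:\,y_{ji}=y}h_k(b_{ji};C_{jj})\,s_{ji},\qquad D_j=\lambda-\delta\,\mathbb E_Y\alpha_{j,1}(Y_j). \tag{4}$$

These statistics define the power series

$$P_{jl}(x)=\frac{\delta}{D_jD_l}\sum_{k\ge0}\frac{x^k}{k!}\,\mathbb E_Y\big[\alpha_{j,k}(Y_j)\,\alpha_{l,k}(Y_l)\big]. \tag{5}$$

At finite $m$ we use only truncations of (5).

### 3.2 Location families on the sphere

Suppose $\mathbb Y$ has one element, the inputs are unit vectors, and $b=\mathsf WX$ with standard Gaussian $\mathsf W$. Then (1) fits the real-valued observation $-\mathsf WX$ by $\mathsf V\phi$ under a bounded loss, such as Tukey's biweight. The statistics $\alpha_k$ have the same law for every input.

**Corollary 1.** *In this setting, suppose Assumptions 1 and 2 hold and each $\alpha_k$ converges in probability to a constant. Let $P$ be the series (5) formed from these constants. If $c=X_1\cdot X_2\in(-1,1)$, then $\psi_1\cdot\psi_2$ converges in probability to $\Psi(c)$, a power series with nonnegative coefficients that satisfies*

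$$\Psi(c)=P\big(c+\Psi(c)\big).$$

*Either $\Psi$ is affine, or its radius of convergence is finite. In particular, $\Psi$ is never a squared exponential kernel or a polynomial kernel of degree at least two.*

In this setting, solving the inference problem for one input therefore determines the kernel for all non-collinear pairs. The proof is in Appendix C.1.

### 3.3 General case

The next theorem does not assume that the statistics (4) concentrate. One should not expect them to when two different kinds of optimum compete.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3 hold. The random elements $(Q,N_1,N_2,\alpha_1,\alpha_2)$ are tight in the product topology. Every subsequential limit in law has the following properties almost surely.*

1. *We have $D_j>0$. The equation $q=P_{jj}(C_{jj}+q)$ has a smallest nonnegative solution $q_j$, and $q_j\le N_j$.*

2. *For $\omega\sim\mathcal N(0,C_{jj}+q_j)$, the series*
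$$f_j(y,\omega)=\frac{\sqrt\delta}{D_j}\sum_{k\ge0}\frac{\alpha_{j,k}(y)}{k!}\,\mathrm{He}_k(\omega;C_{jj}+q_j) \tag{6}$$
*converges in $L^2$, and its weak derivative satisfies $\mathbb E f_j'(Y_j,\omega)^2\le1$.*

3. *With these activations, $\Psi=\begin{pmatrix}q_1&Q\\Q&q_2\end{pmatrix}$ is positive semidefinite and satisfies $\Psi=\mathsf G(\Psi)$. The map $r\mapsto P_{12}(C_{12}+r)$ is a contraction of $[-\sqrt{q_1q_2},\sqrt{q_1q_2}]$, and $Q$ is its unique fixed point there.*

*At finite $m$, truncate $P_{12}$ at degree $K$, and let $\widehat Q_K$ be the $K$th iterate from $0$ of the resulting map $r\mapsto P_{12}(C_{12}+r)$. Set $\widehat Q_K=0$ if $D_1D_2=0$. There are constants $M$ and $\gamma<1$ such that, for every fixed $K\ge1$,*

$$\mathbb P\big(|\psi_1\cdot\psi_2-\widehat Q_K|>M\gamma^K\big)\longrightarrow0. \tag{7}$$

The proof is in Appendix B. The nugget of input $j$ is $N_j-q_j$. Since $f_j$ and $q_j$ depend only on input $j$, the theorem applies pair by pair to any finite set of inputs in which each pair satisfies Assumption 3.

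The estimate $\widehat Q_K$ uses $O(K)$ numbers from each fit, together with $\mathsf C$ and the law of $(Y_1,Y_2)$. It does not otherwise use the directions of $\psi_1$ and $\psi_2$. If the statistics (4) have deterministic limits, then so does the kernel.

### 3.4 Sensitivity

A positive nugget forces the features of distinct inputs apart, because in the limit

$$\|\psi_1-\psi_2\|^2=N_1+N_2-2Q\ge(N_1-q_1)+(N_2-q_2). \tag{8}$$

Fix a smooth nonincreasing function $\kappa$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Proposition 3.** *Let $\mathbb Y$ have one element, $\beta=\infty$, $\delta=0.9$ and $u(a)=(\cos a-1)\,\kappa(a-n)$. There exist $\lambda,C,n>0$ such that the following holds under Assumptions 1 and 3 whenever $C_{11}=C_{22}=C$. Every limit in Theorem 2 has $N_j\ge2.8$ almost surely and $\mathbb P(q_j\le2.2)\ge0.99$. Consequently, for every fixed $|C_{12}|<C$,*

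$$\liminf_{m\to\infty}\ \mathbb P\big(\|\psi_1-\psi_2\|>1\big)\ge0.98 .$$

The proof is in Appendix C.2. Theorem 2 thus covers models in which an arbitrarily small fixed change of input moves the global optimum by a distance of order one.

## 4 Conclusion

For the bounded likelihoods considered here, a deep equilibrium equation arises from exact inference with one fixed basis. Non-convexity can change the activation and add a nugget, but it does not change the form of the equation.

Several questions remain. Our formula for $f_j$ uses the solution of one inference problem, and we have not expressed it through $u$ alone. We have not determined when the statistics (4) concentrate or when the nugget vanishes. Our proof also needs a nondegenerate offset, so it does not cover the model of the DEK paper with no injection at all.

## References

Anonymous. Stochastic gradient updates yield deep equilibrium kernels. Manuscript under double-blind review.

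S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

P. C. Bellec and T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070, 2024.

S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381, 2009.

H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

W.-K. Chen. Disorder chaos in the Sherrington–Kirkpatrick model with external field. *Annals of Probability*, 41, 2013.

W.-K. Chen and D. Panchenko. An approach to chaos in some mixed $p$-spin models. *Probability Theory and Related Fields*, 157, 2013.

W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Communications in Mathematical Physics*, 350, 2017.

M. Collins, S. Dasgupta and R. E. Schapire. A generalization of principal components analysis to the exponential family. *NeurIPS*, 2001.

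A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062, 2023.

T. Gao, X. Huo, H. Liu and H. Gao. Wide neural networks as Gaussian processes: lessons from deep equilibrium models. arXiv:2310.10767, 2023.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

S. Gould, R. Hartley and D. Campbell. Deep declarative networks. *IEEE TPAMI*, 44, 2021.

B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension. *ICML*, 2022.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

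A. Montanari and K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.

OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

R. Tsuchida and C. S. Ong. Deep equilibrium models as estimators for continuous latent variables. arXiv:2211.05943, 2022.

M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.

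## A Tools for a single input

Until the proof of Theorem 2 we take $\beta<\infty$. All estimates are uniform in $\beta\ge1$. For random variables, $o(1)$ means convergence to zero in $L^1$. At fixed $m$ and $\beta$, the functions that we integrate by parts are $C^1$ with polynomially bounded derivatives.

We consider

$$H(\phi)=\sum_iu_i(V_i\cdot\phi+b_i)-\frac{\lambda m}{2}\|\phi\|^2$$

with $d-1$, $d$ or $d+1$ rows, where each $u_i$ is $C^2$ and $|u_i|,|u_i'|,|u_i''|\le L$. Let $u'=u'(\phi)$ be the vector of the $u_i'(V_i\cdot\phi+b_i)$. Put $\psi=\langle\phi\rangle$, $s=\langle u'\rangle$ and

$$\mathcal F(H)=\frac1\beta\log\int e^{\beta H},\qquad \chi=\beta\operatorname{tr}\operatorname{Cov}(\phi),\qquad \zeta=\frac\beta d\operatorname{tr}\operatorname{Cov}(u'),\qquad \nu=1+\frac{\|\mathsf V\|}{\sqrt m}.$$

Variances and covariances refer to $\langle\cdot\rangle=\langle\cdot\rangle_H$, and $\operatorname{Var}_\beta=\beta\operatorname{Var}$. Every moment of $\nu$ is bounded in $m$. Jensen's inequality gives

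$$\langle U\rangle_H\le\mathcal F(H+U)-\mathcal F(H)\le\langle U\rangle_{H+U}. \tag{9}$$

**Lemma 4.** *We have $\langle\|\phi\|^2\rangle\le M$ and $\beta\langle\|\phi-\psi\|^4\rangle\le M(1+\chi)$. Moreover $\nabla_b\mathcal F=s$, and with $J=\nabla_b^2\mathcal F=\beta\operatorname{Cov}(u')+\operatorname{diag}\langle u_i''\rangle$,*

$$\lambda m\,\psi=\mathsf V^\top s,\qquad \beta\operatorname{Cov}(\phi)=\frac{I}{\lambda m}+\frac{\mathsf V^\top J\mathsf V}{(\lambda m)^2}. \tag{10}$$

*Proof.* The density of $\langle\cdot\rangle$ relative to $\mathcal N(0,I/(\beta\lambda m))$ is at most $e^{2\beta L(d+1)}$. Hence $\langle e^{\beta\lambda m\|\phi\|^2/4}\rangle\le e^{M\beta m}$, and Jensen's inequality gives the first bound. For a large constant $r_0$, the region $\|\phi\|>r_0$ contributes at most $\beta Me^{-\beta m/M}\le M$ to $\beta\langle\|\phi-\psi\|^4\rangle$. Its complement contributes at most $M\chi$.

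The formulas for $\nabla_b\mathcal F$ and $J$ follow by differentiation. Displaying the offset as a subscript, for $z\in\mathbb R^m$ and $w=z/(\lambda m)$ we have

$$H_b(\phi+w)+z\cdot(\phi+w)=H_{b+\mathsf Vw}(\phi)+\frac{\|z\|^2}{2\lambda m}. \tag{11}$$

Apply $\mathcal F$ to (11) and differentiate once and twice at $z=0$ to obtain (10). ∎

We call $\varepsilon$ a *noise* for $H$ if $b=b^\circ+\sigma\varepsilon$, where $\sigma>0$ is fixed and $\varepsilon$ is a standard Gaussian vector independent of a $\sigma$-field $\mathcal G$. We require $\mathsf V$, $b^\circ$ and the $u_i$ to be $\mathcal G$-measurable.

**Lemma 5.** *Let $\varepsilon$ be a noise. Let $w$ be $\mathcal G$-measurable with $\|w\|\le M$. Let $\theta$ either be $\mathcal G$-measurable with $\|\theta\|^2\le Md$, or have entries $c_i\,p(\varepsilon_i)$ for a fixed polynomial $p$ and $\mathcal G$-measurable $|c_i|\le M$. If $O=w\cdot\phi$ or $O=\theta\cdot u'/d$, then*

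$$\mathbb E[\operatorname{Var}_\beta O\mid\mathcal G]\le M\nu^2d^{-1/2}.$$

*Also $\mathbb E[\zeta+\chi\mid\mathcal G]\le M\nu^2$.*

*Proof.* All expectations are conditional on $\mathcal G$. Write $\partial_i=\partial/\partial\varepsilon_i$, so that $\partial_is_l=\sigma J_{il}$. Integration by parts gives

$$\sigma\,\mathbb E[\theta^\top J\theta]=\mathbb E\Big[\sum_i(\varepsilon_i\theta_i-\partial_i\theta_i)\ (\theta\cdot s)\Big]-\mathbb E\sum_i\theta_i(\partial_i\theta_i)s_i.$$

The first sum has independent centred terms, so its $L^2$ norm is at most $M\sqrt d$. The $L^2$ norm of $\theta\cdot s$ is at most $Md$, and the last term is at most $Md$ in absolute value. Hence $\mathbb E[\theta^\top J\theta]\le Md^{3/2}$.

Since $\operatorname{Var}_\beta(\theta\cdot u')\le\theta^\top J\theta+L\|\theta\|^2$, the claim for $\theta$ follows. The claim for $w$ follows from (10) on taking $\theta=\mathsf Vw/\nu$.

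Finally, $\mathbb EJ_{ii}=\mathbb E[\varepsilon_is_i]/\sigma\le L/\sigma$, so $\mathbb E\zeta\le M$. By (10), $\chi\le M\nu^2(1+\zeta)$. ∎

**Lemma 6.** *In the setting of Lemma 5, deleting the last row of $H$ changes $\langle O\rangle$ by at most $Md^{-1/4}$ in $L^1$.*

*Proof.* Dropping the last term of $\theta\cdot u'/d$ costs at most $Md^{-1/2}$. Let $U$ be the last row, and put $H_t=H-(1-t)U$. Then

$$\partial_t\langle O\rangle_t=\beta\operatorname{Cov}_t(O,U),\qquad \int_0^1\operatorname{Var}_{\beta,t}U\,dt=\langle U\rangle_1-\langle U\rangle_0\le2L.$$

By Cauchy–Schwarz, the change is at most $\big(2L\int_0^1\operatorname{Var}_{\beta,t}O\,dt\big)^{1/2}$. Lemma 5 applies to each $H_t$. ∎

**Lemma 7.** *Suppose $H$ has a noise, and let $v\sim\mathcal N(0,I_m)$ be independent of everything else. There is $Z=Z(H,v)$ with $\mathbb EZ\le M$ such that $\langle|v\cdot\phi|\rangle_{H+U}\le Z$ for every function $U$ with $|U|\le2L$.*

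*Proof.* Put $\Delta_\pm=\mathcal F(H\pm v\cdot\phi)-\mathcal F(H)$. By (9), $\Delta_\pm\ge-|v\cdot\psi|$ and

$$\langle|v\cdot\phi|\rangle_{H+U}\le4L+\mathcal F(H+|v\cdot\phi|)-\mathcal F(H)\le4L+\log2+\Delta_++\Delta_-+|v\cdot\psi|=:Z.$$

Integration by parts in $v$ gives $\mathbb E\Delta_\pm=\int_0^1t\,\mathbb E\chi_t\,dt$, where $\chi_t$ belongs to $H+tv\cdot\phi$. By (11), $\chi_t$ is also the value of $\chi$ for the offset $b+t\mathsf Vv/(\lambda m)$. Adjoining $v$ to $\mathcal G$, Lemma 5 gives $\mathbb E\chi_t\le M$. ∎

## B Analysis

Let $S=s_1\cdot s_2/d$. Lemma 8 expresses $Q$ through $S$, and Lemma 9 expresses $S$ through $Q$. Together they give a fixed point equation, which may have several solutions. Lemma 10 selects the right one.

Write

$$b_1=\frac{C_{12}}{C_{22}}b_2+\sigma_1\varepsilon_1,\qquad b_2=\frac{C_{12}}{C_{11}}b_1+\sigma_2\varepsilon_2,\qquad \rho=\frac{|C_{12}|}{\sqrt{C_{11}C_{22}}}<1.$$

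Here $\sigma_j>0$, and $\varepsilon_j$ is a standard Gaussian vector independent of $\mathsf V$, the data and the other input's offset. Thus Lemmas 5 and 6 apply to input 1 with noise $\varepsilon_1$, $w=\psi_2$ and $\theta=s_2$, and symmetrically to input 2. They apply to $\alpha_{j,k}(y)$ with noise $b_j/\sqrt{C_{jj}}$. Deleting a row first from one input and then from the other, we obtain:

$$\text{deleting one row changes each of } Q,\ S,\ \alpha_{j,k}(y)\text{ by }o(1). \tag{12}$$

The variables $Q,S,N_j$ are bounded and each $\alpha_{j,k}(y)$ is bounded in $L^2$. This proves tightness.

### B.1 From scores to features

**Lemma 8.** *In every subsequential limit, $D_1,D_2>0$ and $D_1D_2Q=\delta S$ almost surely.*

*Proof.* Put $\widetilde D_j=\lambda-\varepsilon_j\cdot s_j/(\sigma_jm)$. The vector $\varepsilon_1/\sigma_1-b_1/C_{11}$ is a constant multiple of $\varepsilon_2$, which is independent of $s_1$. Hence $\widetilde D_1-D_1=o(1)$, and likewise for input 2.

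Let $g$ be a smooth compactly supported function of

$$\big(Q,\ S,\ \widetilde D_1,\ \widetilde D_2,\ \|\varepsilon_1\|^2/d,\ \|\varepsilon_2\|^2/d\big).$$

**Step 1: derivatives of $g$ are negligible.** Differentiate $g$ with respect to $(\mathsf V,b_1,b_2)$ in a direction $(\theta_0w^\top,\theta_1,\theta_2)/m$. The vectors may depend on all the randomness, provided that $\|\theta_l\|\le M\nu\sqrt d$ and $\|w\|\le M$ on the support of $g$. We claim that this derivative is $o(1)$.

The direction changes $H_j$ at rate

$$U_j=\frac{(\theta_0\cdot u')(w\cdot\phi)+\theta_j\cdot u'}{m}.$$

The inequality $\operatorname{Var}(O_1O_2)\le2\|O_1\|_\infty^2\operatorname{Var}O_2+2\langle O_2\rangle^2\operatorname{Var}O_1$ gives $\operatorname{Var}_\beta U_j\le M\nu^2(\zeta_j+\chi_j)$.

On the support of $g$, the derivative of each argument of $g$ is a sum of terms of two kinds. The explicit dependence of $u'$ and $\varepsilon_j$ on $(\mathsf V,b_1,b_2)$ contributes at most $M\nu/m$. The remaining terms are $\pm\beta\operatorname{Cov}_j(O,U_j)$, where $O$ is one of

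$$\psi_{3-j}\cdot\phi,\qquad s_{3-j}\cdot u'/d,\qquad \varepsilon_j\cdot u'/(\sigma_jm).$$

By Cauchy–Schwarz and Lemma 5, the absolute value of each such term, restricted to the support of $g$, has conditional mean at most $M\nu^3d^{-1/4}$ given $\mathsf V$. This proves the claim.

**Step 2: a divergence formula.** Let $\theta$ be $s_{3-j}$ or $\varepsilon_j/\sigma_j$, and put $O=\theta\cdot u'/m$. Then

$$\frac1m\sum_i\theta_i\operatorname{div}_{V_i}\psi_j=\beta\big\langle O\ \phi\cdot(\phi-\psi_j)\big\rangle_j=\langle O\rangle_j\,\chi_j+o(1). \tag{13}$$

Indeed, by Lemma 4 the error is at most $M(\operatorname{Var}_\beta O)^{1/2}(1+\chi_j)^{1/2}$, which is $o(1)$ by Lemma 5.

**Step 3: the first identity.** By (10), $\lambda Q=s_1\cdot\mathsf V\psi_2/m$. Integrate by parts in $\mathsf V$, and use Step 1 and (13):

$$\lambda\,\mathbb E[gQ]=\frac1m\mathbb E\Big[g\sum_i\psi_2\cdot\nabla_{V_i}s_{1i}\Big]+\delta\,\mathbb E[gS\chi_2]+o(1).$$

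Mixed derivatives of $\mathcal F(H_1)$ commute. Hence $\psi_2\cdot\nabla_{V_i}s_{1i}=\partial\theta_i/\partial b_{1i}$, where $\theta_i=\langle u_i'\ \psi_2\cdot\phi\rangle_1$ is bounded. Integrate by parts in $\varepsilon_1$ with $b_2$ fixed. By Step 1, the first term on the right becomes

$$\mathbb E\Big[g\Big\langle\frac{\varepsilon_1\cdot u'}{\sigma_1m}\ \psi_2\cdot\phi\Big\rangle_1\Big]+o(1)=\mathbb E\big[g(\lambda-\widetilde D_1)Q\big]+o(1),$$

where we used Lemma 5 and $\beta\ge1$ to factor the average. Therefore

$$\mathbb E[g\widetilde D_1Q]=\delta\,\mathbb E[gS\chi_2]+o(1). \tag{14}$$

**Step 4: the second identity.** Taking the trace in (10) gives

$$\lambda\chi_j=1+\frac1m\sum_i\frac{\partial(V_i\cdot\psi_j)}{\partial b_{ji}}.$$

Integrate by parts in $\varepsilon_j$ and then in $\mathsf V$, using Step 1 and (13):

$$\mathbb E[g(\lambda\chi_j-1)]=\mathbb E\Big[g\,\frac{\varepsilon_j\cdot\mathsf V\psi_j}{\sigma_jm}\Big]+o(1)=\mathbb E\big[g(\lambda-\widetilde D_j)\chi_j\big]+o(1).$$

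That is,

$$\mathbb E[g\widetilde D_j\chi_j]=\mathbb E[g]+o(1). \tag{15}$$

Apply (14) to $g\widetilde D_2$ and (15) to $gS$. This gives $\mathbb E[g(\widetilde D_1\widetilde D_2Q-\delta S)]\to0$ for every $g$, which proves the identity.

If $0\le g\le1$ is supported in $\{\widetilde D_j<\eta\}$ for some $\eta>0$, then (15) gives $\mathbb Eg\le\eta\,\mathbb E\chi_j+o(1)$. So $\mathbb P(D_j<\eta)\le M\eta$ in the limit, which proves positivity. ∎

### B.2 From features to scores

**Lemma 9.** *In every subsequential limit, almost surely for all $K\ge1$,*

$$\Big|S-\sum_{k\le K}\frac{(C_{12}+Q)^k}{k!}\,\mathbb E_Y\big[\alpha_{1,k}(Y_1)\alpha_{2,k}(Y_2)\big]\Big|\le\frac MK.$$

*Proof.* For a log posterior $H$ of input $j$, the effect of one extra row is

$$F(H;y,v,x)=\mathcal F\big(H+u(y,v\cdot\phi+x)\big)-\mathcal F(H).$$

We have $|F|\le L$. The derivatives $\partial_xF$ and $\nabla_vF$ are the averages of $u'(y,v\cdot\phi+x)$ and $u'(y,v\cdot\phi+x)\phi$ with the extra row present, so both are bounded by $M$. For independent $v\sim\mathcal N(0,I_m)$ and $x\sim\mathcal N(0,C_{jj})$, define the bounded quantity

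$$\widetilde\alpha_k(H;y)=\mathbb E_{v,x}[h_k(x)\,\partial_xF]=\mathbb E_{v,x}[h_{k+1}(x)F].$$

We suppress the variance in $h_k$. A superscript $-$ denotes deletion of row $d$ from both inputs. Let $g$ now be a smooth compactly supported function of $Q$, $S$ and the $\alpha_{j,k}(y)$ with $k\le K$.

**Step 1: expansion in one row.** Exchangeability of the rows and (12) give

$$\mathbb E[gS]=\mathbb E[g^-s_{1d}s_{2d}]+o(1),\qquad s_{jd}=\partial_xF(H_j^-;y_{jd},V_d,b_{jd}).$$

Condition on the other rows and on $(y_{1d},y_{2d})$. Write $F_j=F(H_j^-;y_{jd},\cdot,\cdot)$, and let $\mathsf T^j_{n,k}=\mathbb E_{v,x}\nabla_v^n\partial_x^kF_j$ be its Hermite coefficient tensors. By Mehler's formula, the conditional mean of $s_{1d}s_{2d}$ is

$$\sum_{n,k\ge0}\frac{C_{12}^k}{n!\,k!}\ \mathsf T^1_{n,k+1}\cdot\mathsf T^2_{n,k+1}. \tag{16}$$

Put $e^j_{n,k}=C_{jj}^k\|\mathsf T^j_{n,k}\|^2/(n!\,k!)$. Parseval's identity for the gradient of $F_j$ gives $\sum_{n,k}(n+k)e^j_{n,k}\le M$. The $(n,k)$ term of (16) is at most

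$$M(k+1)\rho^k\big(e^1_{n,k+1}\,e^2_{n,k+1}\big)^{1/2}$$

in absolute value. Since $\rho<1$, the terms with $n+k>K$ contribute at most $M/K$.

**Step 2: each derivative in $v$ contributes a factor $Q$.** We claim that for fixed $n,k$ and fixed data symbols,

$$\Delta_n:=\mathsf T^1_{n+1,k}\cdot\mathsf T^2_{n+1,k}-Q^-\,\mathsf T^1_{n,k+1}\cdot\mathsf T^2_{n,k+1}=o(1). \tag{17}$$

Evaluate $F_j$ at $(v_j,x_j)$. Here $v_1,v_2$ are standard Gaussian vectors with correlation $\tau\in[0,1]$, and $x_j\sim\mathcal N(0,C_{jj})$ are independent of each other and of everything else. Since $C_{jj}\ge\sigma_j^2$, the noise $\varepsilon_j$ extends to the extra row.

The vector $w=\nabla_vF_1$ is bounded and independent of the noise of input 2. Lemmas 5 and 6 for input 2 give

$$w\cdot\nabla_vF_2=(\partial_xF_2)\,w\cdot\psi_2^-+o(1).$$

The same lemmas for input 1, with test vector $\psi_2^-$, give $w\cdot\psi_2^-=(\partial_xF_1)Q^-+o(1)$. Hence

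$$\nabla_vF_1\cdot\nabla_vF_2-Q^-\,\partial_xF_1\,\partial_xF_2=o(1).$$

The left side is bounded, so it also vanishes in $L^2$. Multiply it by $h_k(x_1)h_k(x_2)$ and integrate over the extra rows. This shows that $\sum_n\tau^n\Delta_n/n!=o(1)$ for each $\tau$.

By Parseval's identity, $\sum_n|\Delta_n|/n!\le M_k$ for a constant $M_k$. If $\Delta_0,\dots,\Delta_{n-1}$ are $o(1)$, it follows that $\limsup_m\mathbb E|\Delta_n|/n!\le M_k\tau$ for every $\tau\in(0,1]$. This proves (17) by induction.

Iterating (17) gives

$$\mathsf T^1_{n,k+1}\cdot\mathsf T^2_{n,k+1}=(Q^-)^n\,\widetilde\alpha_{n+k}(H_1^-;y_{1d})\,\widetilde\alpha_{n+k}(H_2^-;y_{2d})+o(1).$$

By the binomial theorem,

$$\Big|\mathbb E[gS]-\sum_{k\le K}\mathbb E\Big[g^-\frac{(C_{12}+Q^-)^k}{k!}\,\widetilde\alpha_k(H_1^-;y_{1d})\,\widetilde\alpha_k(H_2^-;y_{2d})\Big]\Big|\le\frac MK\,\mathbb E|g|+o(1). \tag{18}$$

**Step 3: replacing $\widetilde\alpha$ by $\alpha$.** Append an independent row $d+1$ to both inputs, and denote the result by a superscript $+$. By the definition of $\widetilde\alpha_k$,

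$$\mathbb E[g\,\widetilde\alpha_k(H_j;y)]=\mathbb E\big[g\,\mathbf 1\{y_{j,d+1}=y\}\,h_k(b_{j,d+1})\,s^+_{j,d+1}\big]/p_j(y).$$

Replace $g$ by $g^+$, average over rows, and use (12) again. We obtain

$$\mathbb E[g\,\widetilde\alpha_k(H_j;y)]=\mathbb E[g\,\alpha_{j,k}(y)]+o(1). \tag{19}$$

This is not yet enough for (18). The quantity $\widetilde\alpha_k$ may be sensitive to a single row, so it cannot be absorbed into $g$. We use the private noise $\varepsilon_2$ to switch a row off in input 2 while keeping it in input 1.

Fix $k,y,y'$, and put

$$\xi_i=\mathbf 1\{y_{1i}=y\}\,h_k(b_{1i})\,s_{1i}/p_1(y),\qquad \pi(z)=\frac{\mathbf 1\{z>t_0\}}{\mathbb P(\mathcal N(0,1)>t_0)}.$$

Since $\varepsilon_2$ is independent of $(\xi_i)$, we have $d^{-1}\sum_i\xi_i\pi(\varepsilon_{2i})=\alpha_{1,k}(y)+o(1)$ for fixed $t_0$. Exchangeability and (12) give

$$\mathbb E\big[g\,\alpha_{1,k}(y)\,\widetilde\alpha_k(H_2;y')\big]=\mathbb E\big[g^-\,\xi_d\,\pi(\varepsilon_{2d})\,\widetilde\alpha_k(H_2;y')\big]+o(1). \tag{20}$$

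If $H_2$ is replaced by $H_2^-$ on the right, integration over row $d$ gives exactly $\mathbb E[g^-\widetilde\alpha_k(H_1^-;y)\widetilde\alpha_k(H_2^-;y')]$.

To bound the cost of this replacement, let $U_d=H_2-H_2^-$. When $b_{2d}\ge1$,

$$|U_d|\le\max_y\sup_{a\ge b_{2d}/2}|u(y,a)|+\frac{2L\,|V_d\cdot\phi|}{b_{2d}}.$$

By (9) and Lemma 7, for every $U$ with $|U|\le L$,

$$\big|\mathcal F(H_2^-+U+U_d)-\mathcal F(H_2^-+U)\big|\le\eta(b_{2d})(1+Z).$$

Here $\eta$ is a bounded deterministic function that vanishes at $+\infty$, and $Z=Z(H_2^-,V_d)$ is independent of $(b_{1d},b_{2d})$. Now $F(H_2;\cdot)-F(H_2^-;\cdot)$ is a difference of two such increments. The replacement therefore costs at most

$$M_k\,\mathbb E\big[|h_k(b_{1d})|\,\eta(b_{2d})\,\pi(\varepsilon_{2d})\big].$$

This does not depend on $m$, and it tends to zero as $t_0\to\infty$ by dominated convergence.

Let $m\to\infty$ and then $t_0\to\infty$ in (20). Apply (19) to its left side with test function $g\,\alpha_{1,k}(y)$. We find

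$$\mathbb E\big[g^-\,\widetilde\alpha_k(H_1^-;y)\,\widetilde\alpha_k(H_2^-;y')\big]=\mathbb E\big[g\,\alpha_{1,k}(y)\,\alpha_{2,k}(y')\big]+o(1).$$

Use this in (18), with $g\,(C_{12}+Q)^k$ in place of $g$. If $\mathcal E_K$ is the difference inside the absolute value in the lemma, then in the limit $|\mathbb E[g\,\mathcal E_K]|\le(M/K)\,\mathbb E|g|$. This holds for every $g$, with $M$ independent of $g$ and $K$, which proves the lemma. ∎

### B.3 Selecting the fixed point

Lemmas 8 and 9 show that almost surely, for all $K$,

$$\Big|D_1D_2Q-\delta\sum_{k\le K}\frac{(C_{12}+Q)^k}{k!}\,\mathbb E_Y[\alpha_{1,k}(Y_1)\alpha_{2,k}(Y_2)]\Big|\le\frac MK.$$

These are closed conditions, so they hold on the whole support of the limit law. Hence

$$Q=P_{12}(C_{12}+Q)\quad\text{at every point of the support with }D_1,D_2>0. \tag{21}$$

**Lemma 10.** *In every subsequential limit, almost surely, the smallest solution $q_j$ in Theorem 2 exists, and*

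$$q_j\le N_j,\qquad P_{jj}'(C_{jj}+q_j)\le1,\qquad |Q|\le\sqrt{q_1q_2}.$$

*Proof.* Write $\Theta_j=(\alpha_j,N_j)$, an element of a countable product of real lines.

For rational $t\in(0,1)$, give input $j$ a twin. The twin has the same basis and data, and its offsets have variance $C_{jj}$ and correlation $t$ with $b_j$. Let $\Theta_j'$ be its statistics, and let $Q_j^t$ be the inner product of the two features. The pair satisfies Assumption 3, so (21) applies to it. Pass to a further subsequence along which all the triples $(Q_j^t,\Theta_j,\Theta_j')$ converge in law.

**Step 1: moment inequalities.** Let $B_j\ge0$ be bounded and continuous, and let $p\ge0$ be an integer. Given $\mathsf V$ and the data, expand $B_j(\Theta_j)\psi_j^{\otimes p}$ in Hermite polynomials of $b_j$. Let $\Xi_{j,k}$ be its part of degree $k$. Then

$$\mu_j(p,t):=\mathbb E\big[B_j(\Theta_j)B_j(\Theta_j')(Q_j^t)^p\big]=\sum_{k\ge0}t^k\,\mathbb E\|\Xi_{j,k}\|^2.$$

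So $\mu_j(p,t)$ is nonnegative and nondecreasing in $t$, and $\mu_j(0,t)\ge(\mathbb EB_j(\Theta_j))^2$. For $t\ge\rho$, Cauchy–Schwarz gives

$$\big|\mathbb E[B_1(\Theta_1)B_2(\Theta_2)Q^p]\big|\le\sqrt{\mu_1(p,t)\,\mu_2(p,t)}. \tag{22}$$

The inner products are bounded, so these inequalities pass to the limit. We work with the limit laws from now on.

**Step 2: the diagonal.** Fix a point $\Theta=(\alpha,N)$ in the support of $\Theta_j$ with $D_j>0$. Choose $B_j$ to be positive exactly on the open ball of radius $\eta$ about $\Theta$. The event that both $\Theta_j$ and $\Theta_j'$ lie in this ball has positive probability, since $\mu_j(0,t)>0$. On that event, the essential supremum of $|Q_j^t|$ is

$$r_j^\eta(t)=\lim_{p\to\infty}\mu_j(2p,t)^{1/2p},$$

which is nondecreasing in $t$. It is also the essential supremum of $Q_j^t$, since otherwise $\mu_j(p,t)$ would be negative for large odd $p$.

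Let $r_j(t)=\lim_{\eta\downarrow0}r_j^\eta(t)$. Then $(r_j(t),\Theta,\Theta)$ lies in the support of $(Q_j^t,\Theta_j,\Theta_j')$. By Cauchy–Schwarz and (21),

$$0\le r_j(t)\le N,\qquad r_j(t)=P_{jj}\big(tC_{jj}+r_j(t)\big),$$

where $P_{jj}$ is formed from $\alpha$.

Put $x(t)=tC_{jj}+r_j(t)$. It increases strictly to a limit $x_j\le C_{jj}+N$ as $t\uparrow1$. The series $P_{jj}$ has nonnegative coefficients, so $x-P_{jj}(x)$ is concave on $[0,x_j)$. Its value at $x(t)$ is $tC_{jj}$, which is strictly increasing in $t$. Hence $P_{jj}'<1$ on $[0,x_j)$.

By monotone convergence, $q_j:=x_j-C_{jj}$ satisfies $q_j=P_{jj}(x_j)$, and $P_{jj}'(x_j)\le1$. It is the smallest nonnegative solution because $x-P_{jj}(x)$ is strictly increasing on $[0,x_j]$. Also $r_j(t)\le q_j\le N$.

**Step 3: the off-diagonal entry.** Let $(Q,\Theta_1,\Theta_2)$ be a point in the support of the original limit law with $D_1,D_2>0$. Centre $B_j$ at $\Theta_j$ and fix a rational $t\in(\rho,1)$. Taking $p$th roots in (22) along even $p$ gives $|Q|\le\sqrt{r_1^\eta(t)r_2^\eta(t)}$. Let $\eta\downarrow0$. ∎

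*Proof of Theorem 2.* Suppose first that $\beta<\infty$ for every $m$. Part 1 follows from Lemmas 8 and 10.

Put $x_j=C_{jj}+q_j$. By (3), the series (6) has squared norm $P_{jj}(x_j)=q_j$, and its derivative has squared norm $P_{jj}'(x_j)\le1$. This proves part 2.

By Lemma 10, $\Psi$ is positive semidefinite. By (3) and (21), $\mathsf G(\Psi)_{12}=P_{12}(C_{12}+Q)=Q$. Hence $\Psi=\mathsf G(\Psi)$.

For the contraction, let $|r|\le\sqrt{q_1q_2}$. Since $\sqrt{C_{11}C_{22}}+\sqrt{q_1q_2}\le\sqrt{x_1x_2}$ and $x_j\le M$,

$$|C_{12}+r|\le\sqrt{x_1x_2}-(1-\rho)\sqrt{C_{11}C_{22}}\le\vartheta\sqrt{x_1x_2}$$

for a deterministic $\vartheta<1$. Cauchy–Schwarz gives

$$|P_{12}(C_{12}+r)|\le\sqrt{q_1q_2},\qquad |P_{12}'(C_{12}+r)|\le\sqrt{P_{11}'(\vartheta x_1)\,P_{22}'(\vartheta x_2)}.$$

The function $P_{jj}'$ is convex, and $P_{jj}'(0)\le q_j/x_j$. Therefore

$$P_{jj}'(\vartheta x_j)\le\vartheta+(1-\vartheta)\frac{q_j}{x_j}=1-(1-\vartheta)\frac{C_{jj}}{x_j}\le\gamma$$

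for a deterministic $\gamma\in[\vartheta,1)$. Banach's fixed point theorem completes part 3.

The same bounds hold for the series truncated at degree $K$. On the interval in question, the truncated map differs from the full map by at most $M\vartheta^K$. So $|Q-\widehat Q_K|\le M\gamma^K$ almost surely in every subsequential limit. The estimate $\widehat Q_K$ is a continuous function of finitely many statistics wherever $D_1D_2\ne0$. Enlarging $M$, we obtain (7).

Finally, suppose $\beta=\infty$. The function $b\mapsto\max_\phi H_b(\phi)+L\|b\|^2/2$ is convex, so $\max_\phi H_b$ is differentiable for almost every $b$. At such a point, every maximiser satisfies $u'(\phi)=\nabla_b\max H_b$ and $\lambda m\phi=\mathsf V^\top u'(\phi)$. The maximiser is therefore unique.

By Laplace's principle and Lemma 4, $\psi_j$ and $s_j$ converge to their MAP values as $\beta\to\infty$ at fixed $m$. Choose a finite $\beta_m$ for which both are within $1/m$ of those values with probability at least $1-1/m$. This does not change any limit law, and the finite case applies. ∎

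## C Examples

### C.1 Proof of Corollary 1

Here $P_{11}=P_{22}=P_{12}=P$ and $q_1=q_2=q$ are deterministic. By Theorem 2, $Q$ converges in probability to the limit $\Psi(c)$ of the iterates

$$\Psi_0=0,\qquad \Psi_{n+1}(c)=P(c+\Psi_n(c)).$$

Each $\Psi_n$ is a power series with nonnegative coefficients. The coefficients increase with $n$, and $\Psi_n(1)\le q$. Hence $\Psi$ is also such a series.

Suppose its radius of convergence is infinite. Both sides of $\Psi(c)=P(c+\Psi(c))$ are power series with nonnegative coefficients, so the identity holds for all $c>0$. Then $P(x)\le x$ for arbitrarily large $x=c+\Psi(c)$, which forces $P$ to be affine. Its slope is at most $q/(1+q)<1$, so $\Psi$ is affine.

On the sphere, squared exponential kernels and polynomial kernels of degree at least two are entire functions of $c$ and are not affine. ∎

### C.2 Proof of Proposition 3

We choose $\lambda$ small, then $C$ large, then $n$ large. Assumption 2 holds with some $L\ge2$ independent of $n$. We drop the index $j$, and write $\Lambda=2\pi\mathbb Z^d$.

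**The norm is large.** The statements in this part hold with probability tending to one.

Since $\delta<1$, the least singular value of $\mathsf V$ is at least $(1-\sqrt\delta)\sqrt m/2$. So there is $\phi_0$ with $\mathsf V\phi_0+b\in\Lambda$ and $\|\phi_0\|^2\le M_0$, for an absolute constant $M_0$. We have $u\le0$, with equality on $2\pi\mathbb Z$. Thus $H(\psi)\ge H(\phi_0)$ gives

$$N\le M_0,\qquad -\sum_iu(V_i\cdot\psi+b_i)\le\lambda mM_0/2.$$

At most $\|\mathsf V\psi+b\|^2/n^2\le M(1+C)d/n^2$ rows have $V_i\cdot\psi+b_i>n$. On the other rows, $-u(a)=1-\cos a\ge2\operatorname{dist}(a,2\pi\mathbb Z)^2/\pi^2$. For small $\lambda$ and large $n$, it follows that

$$\operatorname{dist}(\mathsf V\psi+b,\Lambda)\le0.01\sqrt m. \tag{23}$$

We use Gordon's comparison inequality (Gordon, 1988; see also Thrampoulidis et al., 2015) in the following form. For a countable set $\Lambda'\subset\mathbb R^d$, a radius $r_0$, a level $c$ and independent standard Gaussian vectors $z\in\mathbb R^d$, $z'\in\mathbb R^m$,

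$$\mathbb P\Big(\min_{\|\phi\|\le r_0}\operatorname{dist}(\mathsf V\phi,\Lambda')<c\Big)\le2\,\mathbb P\Big(\min_{0\le r\le r_0}\big[\operatorname{dist}(rz,\Lambda')-r\|z'\|\big]\le c\Big).$$

Apply it conditionally on $b$, with $\Lambda'=\Lambda-b$, $r_0=\sqrt{2.8}$ and $c=0.02\sqrt m$.

As $C\to\infty$, $\mathbb E\operatorname{dist}(rz_1+b_1,2\pi\mathbb Z)^2$ tends to $\pi^2/3>3.25$, uniformly in $r$. The law of large numbers holds uniformly over $r\le r_0$, because the distance is $\|z\|$-Lipschitz in $r$. For large $C$, the minimum on the right is therefore at least

$$\big(\sqrt{0.9\times3.25}-\sqrt{2.8}-o(1)\big)\sqrt m>0.03\sqrt m.$$

Comparing with (23) gives $N>2.8$.

**The DEK diagonal is small.** As in the proof of Theorem 2, replace $\beta=\infty$ by a sufficiently large finite $\beta_m$.

Let $F_{\rm per}$ be defined like $F$ in Lemma 9, but with $\cos a-1$ as the potential of the extra row. By (9) and Lemma 7,

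$$|F-F_{\rm per}|\le2(Z+|x|)/n.$$

We use all of $b$ as the noise in Lemma 7, so the bound on $\mathbb EZ$ depends on neither $n$ nor $C_{12}$.

The function $F_{\rm per}$ is $2\pi$-periodic in $x$ and bounded by $2$. For large $C$ and $k\le C/2$, its Fourier series gives

$$\big|\mathbb E_x[h_{k+1}(x)F_{\rm per}]\big|\le4\sum_{l\ge1}l^{k+1}e^{-l^2C/2}\le5e^{-C/2}.$$

By (19), every limit satisfies $\mathbb E(|\alpha_k|-5e^{-C/2})_+\le M_{C,\lambda}/n$ for these $k$. For large $n$, it follows that with probability at least $0.99$,

$$|\alpha_k|\le6e^{-C/2}\quad\text{for all }k\le C/2.$$

On this event, $D\ge\lambda/2$ when $C$ is large. Put $x=C+q$, and recall that $q=P(x)$ and $q\le N\le M_0$. The terms of $P(x)$ with $k\le C/2$ sum to at most

$$\frac{144\,\delta}{\lambda^2}\,e^{M_0}\ \mathbb P\big(\mathrm{Poisson}(x)\le C/2\big).$$

This is at most $0.1$ for large $C$, since $x\ge C$. By Lemma 10, the remaining terms sum to at most

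$$\frac{2xP'(x)}{C}\le2\Big(1+\frac{M_0}{C}\Big)\le2.1.$$

Hence $q\le2.2$ on this event.

With probability at least $0.98$, both nuggets are therefore at least $0.6$. By (8), the limit of $\|\psi_1-\psi_2\|^2$ is then at least $1.2$. This holds for every subsequential limit, which proves the last claim. ∎
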